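\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title[Stepwise estimation of conditional inequality curves]{Stepwise estimation of conditional inequality curves is consistent with one covariate but can fail with two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stepwise noncrossing quantile regression starts at the median and fits further quantiles one at a time, each constrained by the previous fit. We determine how far the consistency theorem of Jokiel-Rokita, Pi\k{a}tek and Topolnicki for conditional inequality curves extends to the two stepwise methods they study by simulation. With one covariate it extends under their assumptions. With two or more it does not. We construct a linear heteroscedastic model with bounded covariates and a bounded error density in which the error at the median is amplified from order $n^{-1/2}$ to order one, if the number $m$ of quantile orders is at least a prescribed multiple of $\sqrt n$. On an open set of covariate values the true inequality measures are then close to $0$, while with probability close to $1$ their estimates are close to $1$. For bounded nondegenerate designs and increasing, locally bi-Lipschitz coefficient functions the example is sharp: the fitted coefficients have error $O_P(n^{-1/2})$ away from the extreme orders if there is one covariate, if $m=o(\sqrt n)$, or if the coefficient functions are continuously differentiable.
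\end{abstract}

\maketitle

\section{Introduction}

The inequality of a positive variable $Y$, such as income, often changes with a vector $X$ of covariates. Let $Q_x$ be the quantile function of $Y$ given $X=x$. Jokiel-Rokita, Pi\k{a}tek and Topolnicki \cite{JPT} describe this change by conditional versions of the curves of Prendergast and Staudte \cite{PS},
\[
qZ(p;Q_x)=1-\frac{Q_x(p/2)}{Q_x((1+p)/2)},\qquad
qD(p;Q_x)=1-\frac{Q_x(p/2)}{Q_x(1-p/2)},
\]
and by their integrals over $p\in(0,1)$, the measures $qZI(Q_x)$ and $qDI(Q_x)$.

To estimate these objects one needs regression quantiles \cite{KB} of many orders, and separate fits need not be monotone in the order. In \cite{JPT} they are corrected by isotonic regression. Theorem 3.1 there states consistency, with and without the correction, for any number $d$ of covariates, whenever the number $m$ of orders and the sample size $n$ tend to infinity.

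Two stepwise competitors are studied in \cite{JPT} by simulation only. These are CQR, based on the algorithm of Koenker and Ng \cite{KN}, and the method WL1 of Wu and Liu \cite{WL}. CQR was often among the most accurate methods in small samples, but the authors warn that an error at the median may propagate to other quantiles. Merely passing on an error of order $n^{-1/2}$ would do no harm. The question is whether the error can grow.

We show that under the assumptions of \cite{JPT} both methods are consistent if $d=1$, and that both can be inconsistent for every $d\ge2$. The failure needs neither heavy tails, nor misspecification, nor a growing dimension. It occurs in the model $\log Y=(\gamma_0+\gamma_1X_1+\dots+\gamma_dX_d)W$, where $W$ has a bounded positive density that oscillates near its median. For $d\ge2$ and the regular models defined by condition (B) below, consistency is guaranteed exactly when $m=o(\sqrt n)$. On such grids the constraints are asymptotically inactive away from the tails. Grids used in practice can be finer: the data analysis in \cite{JPT} has $m=100$ and $n=407$.

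The closest earlier results are positive. Bondell, Reich and Wang \cite{BRW} showed that, under standard conditions and for a fixed set of orders, simultaneous noncrossing estimation is asymptotically equivalent to ordinary quantile regression. Neocleous and Portnoy \cite{NP} showed that ordinary regression quantiles are monotone with high probability on coarse enough grids, and Theorem \ref{thm:rate}(ii) below is a version of their observation. We know of no earlier consistency theorem or counterexample for stepwise estimators on fine grids. The stepwise recursion resembles the incremental schemes for rate-independent systems \cite{MT}, and our self-similar example is in the spirit of the nonuniqueness examples for reflection in an orthant \cite{BK}. No result from these two papers is used.

Section \ref{sec:est} defines the estimators and Section \ref{sec:prop} states the theorems. Section \ref{sec:ex} describes the example, and Section \ref{sec:concl} contains conclusions. The proofs are in the Appendix.

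\section{Stepwise estimation of conditional inequality curves and measures}\label{sec:est}

Let $X$ take values in $\mathcal X\subset[0,\infty)^d$. Write $\bar x=(1,x_1,\dots,x_d)$, and $b(x)=b^\top\bar x$ for $b=(b_0,\dots,b_d)$. We work in the model of \cite{JPT}. The function $\psi$ is known, continuous and strictly increasing. Given $X=x$, the variable $Z=\psi(Y)$ has a continuous distribution function $F_x$ and the quantile function
\[
R_x(p)=\beta(p)^\top\bar x ,
\]
where $\beta_0,\dots,\beta_d$ are continuous and nondecreasing on $(0,1)$. Thus $Q_x=\psi^{-1}\circ R_x$.

Given observations $(X_k,Z_k)$, $k=1,\dots,n$, put
\[
L_{n,p}(b)=\frac1n\sum_{k=1}^n\bigl[\rho_p(Z_k-b(X_k))-\rho_p(Z_k)\bigr],\qquad \rho_p(u)=pu+\max(-u,0).
\]
The two methods differ in the cone $K$ of admissible increments, which is one of
\begin{align*}
K_{CQR}&=[0,\infty)^{d+1},\\
K_{WL}&=\{b: b(x)\ge0\text{ on }[0,1]^d\}=\Bigl\{b: b_0\ge\sum_{i\ge1}\max(-b_i,0)\Bigr\}.
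\end{align*}
Note that $K_{CQR}\subset K_{WL}$. For WL1 we assume $\mathcal X\subset[0,1]^d$, and we set to zero the small margin that serves to separate successive fits.

\begin{definition}
Let $m$ be even, $t_j=j/m$ and $p_j=1/2+t_j$ for $|j|<m/2$. Choose $b^0\in\argmin_b L_{n,1/2}(b)$ and, for $j=1,2,\dots$,
\[
b^j\in\argmin_{b\in b^{j-1}+K}L_{n,p_j}(b),\qquad
b^{-j}\in\argmin_{b\in b^{-j+1}-K}L_{n,p_{-j}}(b).
\]
The \textbf{stepwise estimator} $\check\beta$ is the linear interpolation of the points $(p_j,b^j)$.
\end{definition}

Our results hold for both cones and for every measurable choice of the minimisers. The curves and measures are estimated by plugging in $\check Q_x(p)=\psi^{-1}(\check\beta(p)^\top\bar x)$. Near $p=0$ and $p=1$ the estimated curves may be completed by any values in $[0,1]$.

\section{Properties of the stepwise estimators}\label{sec:prop}

The assumptions of \cite{JPT} are the following.
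\begin{enumerate}[label=(A\arabic*)]
\item The pairs $(X_k,Z_k)$ are independent copies of $(X,Z)$.
\item The conditional density of $Z$ given $X$ exists.
\item $\E\|X\|<\infty$, and for each $p\in(0,1)$ the vector $\beta(p)$ is the only solution $b$ of $\E[\bar X(F_X(b(X))-p)]=0$.
\end{enumerate}
We also use a stronger condition, which implies (A2) and (A3).
\begin{enumerate}
\item[(B)] $X$ is bounded and $\E\bar X\bar X^\top$ is nonsingular. On each compact subinterval of $(0,1)$, the difference quotients of $\beta_0,\dots,\beta_d$ lie between two positive constants.
\end{enumerate}

\begin{theorem}\label{thm:one}
Let $d=1$ and assume (A1)--(A3). If $m,n\to\infty$, then for each $\eta\in(0,1/2)$
\[
\sup_{p\in[\eta,1-\eta]}\|\check\beta(p)-\beta(p)\|\xrightarrow{P}0 .
\]
For $x\in\mathcal X$, the curves $qZ(\cdot;\check Q_x)$ and $qD(\cdot;\check Q_x)$ converge in probability to the true curves, uniformly on $[\eta,1-\eta]$. Hence so do their integrals over this interval.
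\end{theorem}

\begin{theorem}\label{thm:rate}
Assume (A1), (B) and at least one of the following:
\begin{enumerate}[label=(\roman*)]
\item $d=1$;
\item $m=o(\sqrt n)$;
\item $\beta$ is continuously differentiable on $(0,1)$.
\end{enumerate}
Then for each $\eta\in(0,1/2)$
\[
\max_{j:\,p_j\in[\eta,1-\eta]}\|b^j-\beta(p_j)\|=O_P(n^{-1/2}).
\]
In case (ii), with probability tending to $1$, all these $b^j$ are unconstrained minimisers of $L_{n,p_j}$.
\end{theorem}

Our main result shows what can happen when all three conditions fail.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\lambda>0$ and $\eta\in(0,1/6)$. There exist
\begin{itemize}
\item a vector $\gamma\in(0,\infty)^{d+1}$ and a number $x_*>0$,
\item a symmetric random variable $W$ whose density is bounded, bounded away from zero on compact sets, and $C^\infty$ outside the origin,
\item a nonempty weakly open set $\mathcal U$ of distributions on $[0,1]^d$,
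\end{itemize}
with the following property. Let the law of $X$ belong to $\mathcal U$, let $W$ be independent of $X$, and let
\[
Z=\log Y=\gamma(X)\,W .
\]
Then (B) holds. Under (A1), for every sequence $m\ge\lambda\sqrt n$ and every $x\in[0,x_*]^d$,
\[
\sup_{p\in[\eta,1-\eta]}qZ(p;Q_x)\le\eta,\qquad
\liminf_{n\to\infty}P\Bigl(\inf_{p\in[\eta,1-\eta]}qZ(p;\check Q_x)\ge1-\eta\Bigr)\ge1-\eta,
\]
and the same holds for $qD$. In particular, both true measures are at most $3\eta$, while their estimates are at least $1-3\eta$ with asymptotic probability at least $1-\eta$.
\end{theorem}

\begin{corollary}
Let $m=m_n\to\infty$. The estimator $\check\beta$ is consistent, uniformly on compact subintervals of $(0,1)$, in every model satisfying (A1) and (B) if and only if $d=1$ or $m_n=o(\sqrt n)$.
\end{corollary}

Sufficiency follows from Theorem \ref{thm:rate}. For necessity, apply Theorem \ref{thm:main} along a subsequence on which $m_n\ge\lambda\sqrt n$.

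\begin{remark}
Being open, $\mathcal U$ contains designs with a smooth positive density on the cube, so the failure is not caused by extrapolation. It also contains designs with an atom at every vertex. For these, with probability tending to $1$, rescaling the sample to $[0,1]^d$ changes nothing and the cube is the convex hull of the sample.
\end{remark}

\begin{remark}
In the model of Theorem \ref{thm:main}, ordinary regression quantiles have error $O_P(n^{-1/2})$ uniformly on $[\eta,1-\eta]$; see \eqref{eq:free}. By Lemma 7.1 of \cite{JPT}, so does their isotonic correction over the orders in that interval. The failure is therefore caused by the stepwise constraints.
\end{remark}

\section{An example of error amplification}\label{sec:ex}

Let $\sigma\in(0,1/3]$, $\Lambda=1+1.01\sigma<3/2$ and $H=2/\sigma$. Fix an odd nondecreasing function $\phi$, of class $C^\infty$ on $(0,\infty)$, such that
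\[
\phi(\Lambda t)=\Lambda\phi(t),\qquad \phi(t)=1\quad\text{for }1\le t\le1+\sigma .
\]
This is a self-similar staircase. For each integer power $T$ of $\Lambda$ it equals $T$ on $[T,T+\sigma T]$ and then climbs to $\Lambda T$. It is Lipschitz, and
\begin{equation}\label{eq:phi}
|\phi(t)-t|\le1.01\sigma|t| .
\end{equation}
For $\varepsilon\in(0,1)$ let $W$ have the quantile function
\[
\Psi(p)=\phi(p-\tfrac12)+\varepsilon\log\frac p{1-p}.
\]
Its density is at most $1/(4\varepsilon)$ and has the properties listed in Theorem \ref{thm:main}. Put
\begin{equation}\label{eq:model}
\gamma=(\varepsilon,1,H,\dots,H),\qquad Z=\gamma(X)W,\qquad\text{so that }\beta(p)=\gamma\,\Psi(p).
\end{equation}
At the end of the proof $\gamma$ will be multiplied by $\varepsilon^{-1/2}$.

The reference design $P^\circ$ has $d+1$ points. The points $v_0=(0.1,0,\dots,0)$ and $v_1=(0.2,0,\dots,0)$ have masses $\pi_0=\pi_1=1/3$. For $i=2,\dots,d$, the point $v_i$ has ones in coordinates $1$ and $i$, zeros elsewhere, and mass $\pi_i=1/(3(d-1))$. We take for $\mathcal U$ the distributions on $[0,1]^d$ at Wasserstein-$1$ distance less than a small number $\varrho$ from $P^\circ$.

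Let $q_k=\gamma(v_k)-\varepsilon$, so that $q_0=0.1$, $q_1=0.2$ and $q_i=H+1$ for $i\ge2$. For $0\le t\le1/4$ we have $\phi(t)\le1.5t$ and $\log\frac{1/2+t}{1/2-t}\le4.4t$. Since $H\ge6$, it follows that
\begin{equation}\label{eq:slab}
0\le R_{v_k}(\tfrac12+t)-q_k\phi(t)\le7H\varepsilon t,\qquad 0\le t\le\tfrac14 .
\end{equation}

Informally, the mechanism is as follows. Let $d=2$. The true intercept is nearly $0$; suppose that the fitted one is $a>0$. It can never decrease. When $p$ reaches the stair of height $T$, the slope $b_1$ rises until the fit at $v_0$ is correct, that is, to $T-10a$. The fit at $v_1$ is then too low by $a$. Meanwhile $b_2$ rises to make the fit at $v_2$ correct. Raising $b_1$ further would now spoil the fit at $v_2$, so it is cheaper to repair $v_1$ by raising the intercept to $2a$. Thus the error doubles on each stair, while the scale grows only by the factor $\Lambda$. Lemma \ref{lem:amp} is the rigorous version of this argument.

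\begin{remark}
Theorem \ref{thm:rate}(iii) is not uniform over smooth error densities with common bounds. Take $t_*<\eta/2$ inside a flat piece of $\phi$, and change $\phi$ on $(-t_*,t_*)$ so that it becomes $C^\infty$, odd and nondecreasing, with slope at most $2$ there. The true curves on $[\eta,1-\eta]$ do not change, and the law of the sample changes by at most $2nt_*$ in total variation. Taking $t_*=o(1/n)$ gives a sequence of smooth models along which the conclusion of Theorem \ref{thm:main} holds.
\end{remark}

\section{Conclusions and prospects}\label{sec:concl}

The consistency theorem of \cite{JPT} extends to CQR and WL1 with one covariate, which covers the simulations reported there. With two or more covariates and $m$ at least of order $\sqrt n$, it does not extend even to models satisfying (B), although it holds again if the coefficient functions are also continuously differentiable.

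Our example is a worst case. Its density is discontinuous at the median, and its constants are not meant to be of practical size. It remains open how large the amplification is for a smooth density with a given number of modes, and whether averaging sweeps from several starting points removes it.

\section{Appendix}

\subsection{Preliminary inequalities}

The function $L_p=\E L_{n,p}$ is convex, with continuous gradient
\[
G(b,p)=\E\bigl[\bar X(F_X(b(X))-p)\bigr].
\]
The vector $G_n(b,p)=n^{-1}\sum_k\bar X_k(\mathbf 1\{Z_k\le b(X_k)\}-p)$ is a subgradient of $L_{n,p}$ at $b$. Hence $L_{n,p}-L_p$ is Lipschitz with constant
\[
\zeta=\sup_{b,p}\|G_n(b,p)-G(b,p)\| .
\]
The functions $\bar x_i\mathbf 1\{z\le b(x)\}$ form a Vapnik--Chervonenkis class with envelope $\|\bar x\|$. Therefore $\zeta\xrightarrow{P}0$ if $\E\|X\|<\infty$. If $X$ is bounded, the class is Donsker and $\E\zeta\le Cn^{-1/2}$, where $C$ depends only on $d$ and the bound on $X$ \cite[Chapter 19]{vdV}.

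The substitution $(Z,p,b)\mapsto(-Z,1-p,-b)$ turns the downward sweep into an upward one. It preserves our assumptions and the Lipschitz property above. So it suffices to study $j\ge0$.

We say that $b'$ is \emph{feasible} at step $j$ if $j=0$ or $b'\in b^{j-1}+K$. Coordinate $i$ \emph{rises} at step $j$ if $j=0$ or $b^j_i>b_i^{j-1}$. Write
\[
e^j=b^j-\beta(p_j),\qquad D(e,p)=L_p(\beta(p)+e)-L_p(\beta(p)),\qquad\mu=\E\bar X .
\]

\begin{lemma}\label{lem:basic}
Let $j\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $b'$ is feasible at step $j$, or if $b'=b^0$, then $L_{p_j}(b^j)\le L_{p_j}(b')+\zeta\|b^j-b'\|$.
\item $G_i(b^j,p_j)\ge-\zeta$ for all $i$. If coordinate $i$ rises, and either $i\ge1$ or $K$ is the orthant, then $G_i(b^j,p_j)\le\zeta$. Moreover, $\|G(b^0,1/2)\|\le\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) it suffices to show that $L_{n,p_j}(b^j)\le L_{n,p_j}(b')$. For feasible $b'$ this is the definition of $b^j$. For $1\le l\le j$ put $\Delta=b^l-b^{l-1}$. Then $\Delta(X_k)\ge0$ for all $k$, so
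\[
L_{n,p_j}(b^l)-L_{n,p_j}(b^{l-1})=L_{n,p_l}(b^l)-L_{n,p_l}(b^{l-1})-\frac{p_j-p_l}n\sum_k\Delta(X_k)\le0 .
\]
Summing over $l$ gives the case $b'=b^0$.

If $b^j+\theta h$ is feasible for small $\theta>0$, then (a) gives $h^\top G(b^j,p_j)\ge-\zeta\|h\|$. Increasing a coordinate preserves feasibility. In the cases listed in (b), so does slightly decreasing a coordinate that has risen. At step $0$ every direction is allowed.
\end{proof}

\begin{lemma}\label{lem:growth}
Assume (B) and let $\eta\in(0,1/2)$. There are $c_0,C_0>0$ such that for all $e$ and all $p\in[\eta,1-\eta]$
\[
c_0\min(\|e\|^2,\|e\|)\le D(e,p)\le e^\top G(\beta(p)+e,p),\qquad\|G(\beta(p)+e,p)\|\le C_0\|e\| .
\]
The constants depend on the design only through the bound on $X$ and a lower bound for the eigenvalues of $\E\bar X\bar X^\top$.
\end{lemma}

\begin{proof}
On $[\eta/2,1-\eta/2]$ the difference quotients of $R_x$ lie between two positive constants, uniformly in bounded $x\ge0$. Hence so does $(F_x(R_x(p)+y)-p)/y$ for small $y\ne0$. Since
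\[
D(e,p)=\E\int_0^{e(X)}\bigl(F_X(R_X(p)+y)-p\bigr)\,dy,
\]
the bounds hold for small $e$. They extend to all $e$ because $D(\cdot,p)$ is convex and $G$ is bounded.
\end{proof}

Taking $b'=\beta(p_j)$ in Lemma \ref{lem:basic}(a), we see that under (B), for $p_j\le1-\eta$,
\begin{equation}\label{eq:free}
\|e^j\|\le\zeta/c_0\quad\text{if $\zeta<c_0$ and $\beta(p_j)$ is feasible at step $j$.}
\end{equation}
The same argument bounds the error of every unconstrained minimiser.

\subsection{Proof of Theorem \ref{thm:one}}

For WL1 we use the coordinates $(b(0),b(1))$ and the regressor $(1-X,X)$, which changes $\zeta$ by at most a constant factor. Then for both methods $K$ is the quadrant, the regressor is nonnegative, and both coordinates of $\beta$ are nondecreasing. For $r>0$ put
\[
\omega(r)=\inf\bigl\{e^\top G(\beta(p)+e,p)/\|e\|:\ \|e\|\ge r,\ 1/2\le p\le1-\eta\bigr\}.
\]
The numerator is the mean of $e(X)(F_X(R_X(p)+e(X))-p)\ge0$. If it vanished, we would have $F_X(R_X(p)+e(X))=p$ almost surely, contrary to (A3). The ratio is continuous and nondecreasing along rays, so $\omega(r)>0$ by compactness.

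Suppose that $2\zeta<\omega(r)$. We claim that $e_0^j<r$ and $e_1^j<r$ whenever $1/2\le p_j\le1-\eta$. By symmetry it suffices to consider $e_1^j$. Let $j$ be the first index with $e_1^j\ge r$, and write $e=e^j$ and $g=G(b^j,p_j)$. Since $\beta_1$ is nondecreasing, coordinate $1$ rises at step $j$. Thus $g_1\le\zeta$ and $g_0\ge-\zeta$. If $e_0\le0$, then $e^\top g\le2\zeta\|e\|$, which is impossible. If $e_0>0$, then, since $G_1$ is nondecreasing in $b_0$,
\[
g_1\ge G_1(\beta(p_j)+(0,e_1),p_j)\ge\omega(r),
\]
which is also impossible. This proves the claim.

Now let $j$ be any index with $1/2\le p_j\le1-\eta$, and again write $g=G(b^j,p_j)$. We have $e_i^jg_i\le\zeta|e_i^j|$ if $e^j_i\le0$, and $e_i^jg_i\le r|g_i|$ otherwise. Hence
\begin{equation}\label{eq:d1}
(e^j)^\top g\le2\zeta\|e^j\|+2r\|g\| .
\end{equation}
Here $\|g\|\le C:=\E\|\bar X\|$, so $\|e^j\|\ge r'$ implies $\omega(r')\le2\zeta+2Cr/r'$. Given $r'>0$, choose $r=r'\omega(r')/(4C)$. Since $\zeta\xrightarrow{P}0$, with probability tending to $1$ we have $\|e^j\|<r'$ for all these $j$.

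As $\eta$ is arbitrary and $\beta$ is uniformly continuous on compact intervals, the interpolant converges uniformly. The statement about the curves follows because $\psi^{-1}$ is continuous and $Q_x$ is continuous and positive. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

We consider $1/2\le p_j\le1-\eta$, and show that $\|e^j\|\le C\zeta$ with probability tending to $1$. We may assume that $\zeta$ is smaller than any fixed constant. The constants below do not depend on $j$, $m$ or $n$.

(i) By Lemma \ref{lem:growth}, $\omega(r)\ge c_0\min(r,1)$. So \eqref{eq:d1} holds with $r=3\zeta/c_0$. Since $\|g\|\le C_0\|e^j\|$, we get $c_0\min(\|e^j\|,1)\le C\zeta$, as required.

(ii) Put $h=1/m$. There is $\kappa>0$ such that every coordinate of $\beta(p_j)-\beta(p_{j-1})$ is at least $\kappa h$. Thus $K$ contains the ball of radius $\kappa h$ around this vector, and $\beta(p_j)$ is feasible if $\|e^{j-1}\|\le\kappa h$. With probability tending to $1$ we have $\zeta/c_0<\kappa h/2$. Then \eqref{eq:free} gives $\|e^j\|\le\zeta/c_0$ for all $j$, by induction. Consequently $b^j-b^{j-1}$ lies in the interior of $K$, and by convexity $b^j$ is an unconstrained minimiser.

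(iii) Let $h$ and $\kappa$ be as in (ii). Since $R_x'(p)F_x'(R_x(p))=1$ and $\beta'$ is continuous and positive,
\[
\partial_pD(e,p)=\E\bigl[R_X'(p)\bigl(F_X(R_X(p)+e(X))-p\bigr)-e(X)\bigr]=o(\|e\|)
\]
as $e\to0$, uniformly in $p\in[1/2,1-\eta]$. Choose $r_0\le1$ such that $|\partial_pD(e,p)|\le c_0\kappa\|e\|/2$ for $\|e\|\le r_0$. Write $D_j=D(e^j,p_j)$ and $r=\|e^{j-1}\|$.

Suppose that $\kappa h<r\le r_0$, and put $\theta=1-\kappa h/r$. Then $b'=\beta(p_j)+\theta e^{j-1}$ is feasible. By convexity and the bound $D_{j-1}\ge c_0r^2$,
\[
D(\theta e^{j-1},p_j)\le\theta\bigl(D_{j-1}+\tfrac12c_0\kappa hr\bigr)\le D_{j-1}-\tfrac12c_0\kappa hr .
\]
For $\Delta\in K$ we have $\mu^\top\Delta=\E|\Delta(X)|$, and the right side is a norm of $\Delta$. Hence
\[
\|b^j-b'\|\le\|b^j-b^{j-1}\|+Ch\le C_1\mu^\top(e^j-e^{j-1})+C_2h .
\]
Put $V_j=D_j-C_1\zeta\mu^\top e^j$. Lemma \ref{lem:basic}(a) now gives
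\[
V_j\le V_{j-1}+h\bigl(C_2\zeta-\tfrac12c_0\kappa r\bigr).
\]
If the last bracket is nonpositive, then $V_j\le V_{j-1}$. Otherwise $r\le C\zeta$ and $h<r/\kappa$, so Lemma \ref{lem:growth} gives $V_j\le C_3\zeta^2$. If $j=0$ or $r\le\kappa h$, then \eqref{eq:free} also gives $V_j\le C_3\zeta^2$, after enlarging $C_3$.

Finally, $V_j\le C_3\zeta^2$ implies
\[
c_0\min(\|e^j\|^2,\|e^j\|)\le C_3\zeta^2+C\zeta\|e^j\|,
\]
so $\|e^j\|\le C_4\zeta\le r_0$ for small $\zeta$. By induction, $V_j\le C_3\zeta^2$ and $\|e^j\|\le C_4\zeta$ for all $j$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We work in the model \eqref{eq:model}. Let $G^\circ$ be the function $G$ for the design $P^\circ$, that is,
\begin{equation}\label{eq:Gcirc}
G^\circ(b,p)=\sum_{k=0}^d\pi_k\bar v_k\bigl(F_{v_k}(b(v_k))-p\bigr).
\end{equation}
The core of the proof is the following deterministic lemma. Given $\alpha>0$, let $S(T)$ be the statement
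\[
b_0^j\ge\alpha T\quad\text{for some $j\ge0$ with }t_j\le(1-\sigma/10)T .
\]

\begin{lemma}\label{lem:amp}
Let $\alpha\le\sigma/20$ and $\varepsilon\le\alpha/(140H)$. Let $T\le1/8$ be an integer power of $\Lambda$, let $\tau=\sigma T$, and assume that $1/m\le\tau/100$. Let $b^0,b^1,\dots$ have increments in $K_{WL}$, with $b_0^0\ge0$ and $b_1^0\ge-T/2$. Assume that whenever $0\le t_j\le2T$,
\begin{align*}
G^\circ_i(b^j,p_j)&\ge-\tau/(3000d)&&\text{for all }i,\\
G^\circ_i(b^j,p_j)&\le\tau/(3000d)&&\text{if $i\ge1$ and coordinate $i$ rises at step $j$.}
\end{align*}
Then $S(T)$ implies $S(\Lambda T)$.
\end{lemma}

\begin{proof}
Put $a=\alpha T$ and $\nu=14H\varepsilon T\le a/10$. We measure quantile orders on the scale of the stair $[T,T+\tau]$:
\[
s=\frac{t_j-T}\tau,\qquad r_k=\frac{F_{v_k}(b^j(v_k))-1/2-T}{\tau},\qquad\bar r=\frac1{d-1}\sum_{i\ge2}r_i .
\]
The dependence on $j$ is suppressed. By \eqref{eq:Gcirc}, the hypotheses imply
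\begin{align}
r_0+r_1+\bar r-3s&\ge-0.001,\label{eq:P0}\\
r_i-s&\ge-0.001&&\text{for }i\ge2,\label{eq:P1}\\
r_i-s&\le0.001&&\text{if $i\ge2$ and coordinate $i$ rises,}\label{eq:P2}\\
0.1(r_0-s)+0.2(r_1-s)+(\bar r-s)&\le0.001&&\text{if coordinate $1$ rises.}\label{eq:P3}
\end{align}
Applying \eqref{eq:slab} at $t=T+\tau$, $T$, $\Lambda T$ and $(T+\tau)/\Lambda$, respectively, gives
\begin{align}
b^j(v_k)\ge q_kT+\nu&\implies r_k\ge1,\label{eq:R1}\\
b^j(v_k)\le q_kT&\implies r_k\le0,\label{eq:R2}\\
b^j(v_k)\le\Lambda q_kT&\implies r_k\le1.01,\label{eq:R3}\\
b^j(v_k)\ge q_kT/\Lambda+\nu&\implies r_k\ge-0.01.\label{eq:R4}
\end{align}
Since the increments lie in $K_{WL}$, the sequences $b_0^j$ and $b_0^j+b_i^j$, $i\ge1$, are nondecreasing. Let $j'$ be the first index with $s\ge0.2$, and $j^*$ the first with $s\ge0.75$. At these indices $s\le0.21$ and $s\le0.76$, respectively.

\emph{Step 1: $b_1^j\le T-9a$ for $j\le j'$.} Otherwise let $j\le j'$ be the first index with $b_1^j>T-9a$. Coordinate $1$ rises at this step, so \eqref{eq:P1} and \eqref{eq:P3} give
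\begin{equation}\label{eq:star}
0.1(r_0-s)+0.2(r_1-s)\le0.002 .
\end{equation}
We have $b_0^j\ge0$ and $T-T/\Lambda\ge2\sigma T/3\ge13a$. Hence, for $k=0,1$,
\[
b^j(v_k)\ge q_k(T-9a)\ge q_kT/\Lambda+\nu,
\]
and $r_0,r_1\ge-0.01$ by \eqref{eq:R4}. Now \eqref{eq:star} forces $s\ge-0.02$, so $b_0^j\ge a$ by $S(T)$. Therefore
\[
b^j(v_0)>a+0.1(T-9a)\ge q_0T+\nu,
\]
and $r_0\ge1$ by \eqref{eq:R1}. The left side of \eqref{eq:star} is then at least $0.1\cdot0.79-0.2\cdot0.22=0.035$, a contradiction.

\emph{Step 2: $b_1^j\le T-8a$ for $j\le j^*$.} At step $j'$, \eqref{eq:P1} gives $r_i>0$ for $i\ge2$. So $b^{j'}(v_i)>q_iT$ by \eqref{eq:R2}. Suppose that $j\in(j',j^*]$ is the first index with $b_1^j>T-8a$. Then $b_1^j>b_1^{j'}+a$, and for $i\ge2$
\[
b^j(v_i)=(b_0^j+b_i^j)+b_1^j>b^{j'}(v_i)+a\ge q_iT+\nu .
\]
Thus $\bar r\ge1$. As in Step 1, $r_0\ge1$ and $r_1\ge-0.01$. Coordinate $1$ rises at step $j$, but the left side of \eqref{eq:P3} is at least $1.1\cdot0.24-0.2\cdot0.77=0.11$. This is a contradiction.

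\emph{Step 3: $b_0^{j^*}\ge1.5a$.} Suppose not. By Step 2,
\[
b^{j^*}(v_1)<0.2T-0.1a,\qquad b^{j^*}(v_0)<0.1T+0.7a\le\Lambda q_0T .
\]
So at step $j^*$ we have $r_1\le0$ and $r_0\le1.01$, by \eqref{eq:R2} and \eqref{eq:R3}.

Fix $i\ge2$ and let $l\le j^*$ be the last step at which coordinate $i$ rises. At that step $r_i<1$ by \eqref{eq:P2}, so $b^l(v_i)<q_iT+\nu$ by \eqref{eq:R1}. Moreover,
\[
b_i^{j^*}\le b_i^l,\qquad b_0^{j^*}+b_1^{j^*}\le T-6.5a,\qquad b_0^l+b_1^l\ge b_0^0+b_1^0\ge-T/2 .
\]
Hence $b^{j^*}(v_i)\le q_iT+2T\le\Lambda q_iT$, because $(\Lambda-1)q_i\ge\sigma H=2$. So $\bar r\le1.01$ at step $j^*$. The left side of \eqref{eq:P0} is then at most $2.02-2.25=-0.23$, a contradiction.

Finally, $1.5a\ge\alpha\Lambda T$ and $t_{j^*}\le T+0.76\tau\le(1-\sigma/10)\Lambda T$. Thus $S(\Lambda T)$ holds.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}

\emph{Choice of constants.} Let $\Gamma$ be the inverse of the matrix with columns $\pi_k\bar v_k$, $k=0,\dots,d$, and let $\ell^\top$ be its row $0$ minus its row $1$. Both depend only on $d$. Choose $M=M(d,\eta)$ such that $P(\zeta>M/\sqrt n)\le\eta/2$ for all $n$ and all models with $X\in[0,1]^d$. Put $M'=2\|\Gamma\|M$ and $\delta=\eta/6$, and then
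\begin{gather*}
\sigma=\min\Bigl\{\frac13,\frac{\delta}{4M'}\Bigr\},\qquad
N=\max\Bigl\{16M',\frac{12000\,dM}{\sigma},\frac{100}{\lambda\sigma}\Bigr\},\\
\alpha=\min\Bigl\{\frac\sigma{20},\frac{\delta}{15N}\Bigr\},\qquad
\chi=\min\Bigl\{\frac{\sigma}{12000\,d},\frac{\delta}{\|\ell\|M}\Bigr\}.
\end{gather*}
Next take $\varepsilon\le\min\{\alpha/(140H),\,\delta/(210HM')\}$ so small that
\begin{equation}\label{eq:eps}
\exp\Bigl(-\frac{\alpha\eta}{8\sqrt\varepsilon}\Bigr)\le\eta,\qquad4\sqrt\varepsilon\,\bigl(1+\log(2/\eta)\bigr)\le\eta .
\end{equation}
The radius $\varrho$ of $\mathcal U$ is chosen last. Below, $C$ may depend on all the constants just fixed, but not on $\varrho$, on the design in $\mathcal U$, or on $j$, $m$ and $n$.

\emph{Comparison with the reference design.} For small $\varrho$ the matrices $\E\bar X\bar X^\top$ are uniformly nonsingular on $\mathcal U$. So (B) holds, and the constants of Lemma \ref{lem:growth} are uniform for $p\in[1/4,3/4]$. Let $\zeta\le\min\{c_0,1\}/2$ and $0\le t_j\le1/4$. Since $\beta(1/2)=0$, we have $\|b^0\|\le C\zeta$ by \eqref{eq:free}, and $\|\beta(p_j)\|\le Ct_j$. Lemma \ref{lem:basic}(a) with $b'=b^0$ and Lemma \ref{lem:growth} give
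\[
c_0\min(\|e^j\|^2,\|e^j\|)\le C(t_j+\zeta)^2+\zeta\|e^j\| .
\]
Therefore $\|e^j\|\le C(t_j+\zeta)$.

For $e=b-\beta(p)$ we have $F_x(b(x))=F_W\bigl(\Psi(p)+e(x)/\gamma(x)\bigr)$, where the distribution function $F_W$ of $W$ is Lipschitz and $\gamma(x)\ge\varepsilon$. So the map $x\mapsto\bar x(F_x(b(x))-p)$ is Lipschitz on the cube with constant $C\|e\|$. It follows that $\|G(b,p)-G^\circ(b,p)\|\le C\varrho\|e\|$. We choose $\varrho$ so small that this yields
\begin{equation}\label{eq:pert}
\|G(b^j,p_j)-G^\circ(b^j,p_j)\|\le\chi(t_j+\zeta),\qquad0\le t_j\le1/4 .
\end{equation}
Under $P^\circ$ the variable $\ell^\top\bar X$ takes each of the values $3$, $-3$ and $0$ with probability $1/3$. So we may also require that $\E(\ell^\top\bar X)^2\ge4$ on $\mathcal U$.

\emph{The error at the median.} Fix a design in $\mathcal U$. Almost surely, no affine function of $x$ passes through more than $d+1$ of the observations. The subgradient condition for $b^0$ therefore gives $G_n(b^0,1/2)=O(1/n)$. Since $b^0\xrightarrow{P}0$, the Donsker property and the continuity of $F_x$ give \cite[Lemma 19.24]{vdV}
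\[
\sqrt n\,G(b^0,1/2)=-\sqrt n\,G_n(0,1/2)+o_P(1).
\]
Hence $\sqrt n\,\ell^\top G(b^0,1/2)$ is asymptotically centred normal with variance $\E(\ell^\top\bar X)^2/4\ge1$. Such a normal variable lies in $[-3\delta,3\delta]$ with probability less than $3\delta=\eta/2$. So the events
\[
\mathcal E_n=\bigl\{\zeta\le M/\sqrt n,\ \ \sqrt n\,|\ell^\top G(b^0,1/2)|>3\delta\bigr\}
\]
satisfy $\liminf P(\mathcal E_n)\ge1-\eta$. From now on we work on $\mathcal E_n$, with $n$ large.

Put $\theta_k=F_{v_k}(b^0(v_k))-1/2$. By \eqref{eq:Gcirc}, $\theta=\Gamma G^\circ(b^0,1/2)$. Lemma \ref{lem:basic}(b) and \eqref{eq:pert} give
\[
|\theta_k|\le M'/\sqrt n,\qquad|\theta_0-\theta_1|\ge2\delta/\sqrt n .
\]
Now $b^0(v_k)=R_{v_k}(1/2+\theta_k)$ and $b_0^0=2b^0(v_0)-b^0(v_1)$. By \eqref{eq:phi}, \eqref{eq:slab} and the symmetry of $W$,
\[
|b_0^0-0.2(\theta_0-\theta_1)|\le(0.404\sigma+21H\varepsilon)M'/\sqrt n\le0.3\,\delta/\sqrt n .
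\]
The same two bounds give $|b^0(v_k)|\le0.4M'/\sqrt n$ for $k=0,1$. Since $b_1^0=10(b^0(v_1)-b^0(v_0))$, we conclude that
\begin{equation}\label{eq:seed}
\frac{\delta}{10\sqrt n}\le|b_0^0|\le\frac{1.2M'}{\sqrt n},\qquad|b_1^0|\le\frac{8M'}{\sqrt n}.
\end{equation}

\emph{Amplification.} Suppose first that $b_0^0>0$. Let $T_1$ be the smallest integer power of $\Lambda$ with $T_1\ge N/\sqrt n$. Then $\alpha T_1\le\delta/(10\sqrt n)$, so $S(T_1)$ holds with $j=0$.

Let $T\in[T_1,1/8]$ be a power of $\Lambda$. By the choice of $N$ we have $1/m\le\sigma T/100$ and $b_1^0\ge-T/2$. For $t_j\le2T$,
\[
\zeta+\chi(t_j+\zeta)\le2MT/N+2\chi T\le\sigma T/(3000d).
\]
So Lemma \ref{lem:basic}(b) and \eqref{eq:pert} give the remaining hypotheses of Lemma \ref{lem:amp}. By induction, $S(T)$ holds for all these $T$.

Take the largest power $T\le\eta/2$, so that $T\ge\eta/3$. Since $\check\beta_0$ is nondecreasing, $\check\beta_0(1/2+\eta/2)\ge\alpha\eta/3$. By \eqref{eq:seed}, for large $n$,
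\[
\check\beta_0(1/2+\eta/2)-\check\beta_0(1/2)\ge\alpha\eta/4 .
\]
If $b_0^0<0$, we apply the same argument to the reflected sample, whose model is the same because $W$ is symmetric. This gives $\check\beta_0(1/2)-\check\beta_0(1/2-\eta/2)\ge\alpha\eta/4$.

In both cases the vector $\Delta=\check\beta(1/2+\eta/2)-\check\beta(1/2-\eta/2)$ belongs to $K_{WL}$ and satisfies $\Delta_0\ge\alpha\eta/4$. Therefore
\begin{equation}\label{eq:gap}
\Delta(x)=\tfrac12\Delta(0)+\tfrac12\Delta(2x)\ge\alpha\eta/8,\qquad x\in[0,1/2]^d .
\end{equation}

\emph{The inequality curves.} Put $\log Y=\varepsilon^{-1/2}Z$. This multiplies $\gamma$, $\beta$ and all stepwise solutions by $\varepsilon^{-1/2}$. Let $x_*=\varepsilon/(dH)$, $x\in[0,x_*]^d$ and $p\in[\eta,1-\eta]$. Each of the intervals $[p/2,(1+p)/2]$ and $[p/2,1-p/2]$ contains $[1/2-\eta/2,1/2+\eta/2]$ and is contained in $[\eta/2,1-\eta/2]$.

Since $\check Q_x$ is nondecreasing, \eqref{eq:gap} shows that both estimated curves at $p$ are at least
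\[
1-\exp\bigl(-\alpha\eta/(8\sqrt\varepsilon)\bigr).
\]
Before the rescaling $\gamma(x)\le2\varepsilon$, so both true curves at $p$ are at most
\[
4\sqrt\varepsilon\,\Psi(1-\eta/2)\le4\sqrt\varepsilon\,\bigl(1+\log(2/\eta)\bigr).
\]
By \eqref{eq:eps}, the first bound is at least $1-\eta$ and the second is at most $\eta$. The statement about the measures follows by integration, because all the curves take values in $[0,1]$. \qed

\end{document}
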